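\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{{\bf 1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\mathbb H}
\newcommand{\bD}{\bar\Delta}
\newcommand{\sn}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1}.}

\begin{document}

\title[Optimal estimation of an age dependent division rate]{Minimax and adaptive estimation of an age dependent division rate from an arbitrary observation window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal rate for estimating the division rate $B(x)$ of a supercritical Bellman--Harris process whose ages are observed over $[T-\Delta,T]$, for any $0\le\Delta\le T$. Let $B$ have smoothness $\beta>0$ near $x$ and let $n=e^{\lambda_BT}$, where $\lambda_B$ is the Malthus parameter. The minimax rate in probability is
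$$\min\big\{(n\min\{\Delta,1\})^{-\beta/(2\beta+1)},\;n^{-\beta/(2\beta+3)}\big\}.$$
For $\Delta=T$, Hoffmann and Olivier obtained this rate when a tagged particle mixes faster than the population grows, and a slower rate otherwise. We need no mixing condition. For $\Delta=0$, a single snapshot, we prove the rate that they predicted heuristically, with a lower bound in the branching model itself. When $\beta$ is unknown, the optimal rate is obtained by replacing $n$ with $n/\log T$.
\end{abstract}

\maketitle

\section{\textsc{Introduction}}

\subsection{Motivation}

Consider a population of cells descending from one ancestor. A cell of age $a$ divides at rate $B(a)$ and is replaced by a random number of newborn cells, with mean $m\ge2$. This is the Bellman--Harris process \cite{Harris}. Its size at time $T$ is of order $e^{\lambda_BT}$, where $\lambda_B$ is the Malthus parameter. We want to recover $B$ from one such population under a smoothness assumption only.

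Hoffmann and Olivier \cite{HO} studied this problem when the whole trajectory over $[0,T]$ is observed. Their estimator corrects the empirical distribution of the completed lifetimes by its limiting selection bias. Its accuracy depends on a mixing rate of a tagged particle, namely
$$\rho_B=\inf_{a\ge 0}\frac{e^{-\lambda_Ba}f_B(a)}{\int_a^\infty e^{-\lambda_By}f_B(y)dy},$$
where $f_B$ is the lifetime density. For H\"older smoothness $\beta\ge1/2$, their main theorem \cite[Theorem 7]{HO} gives the rate
\begin{equation}\label{HOrate}
T^{\1_{\{\lambda_B=2\rho_B\}}}\exp\Big(-\min\{\lambda_B,2\rho_B\}\frac{\beta-(\lambda_B/\rho_B-1)_+/2}{2\beta+1}T\Big).
\end{equation}
They prove that it is optimal over the functions with $\rho_B\ge\lambda_B$ \cite[Theorem 8]{HO}. This condition is restrictive: since $\rho_B\le mB(0)$, it fails whenever newborn cells divide slowly enough.

The discussion in \cite[Section 3.3]{HO} leaves three questions open. What is the optimal rate when $\rho_B<\lambda_B$? What is the cost of not knowing $\beta$? Is the exponent $\beta/(2\beta+3)$, derived there heuristically, optimal when only the cells alive at time $T$ are seen? We answer all three.

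\subsection{Objectives and results}

\subsubsection*{Observation schemes}
Let $X_t$ be the point measure of the ages of the cells alive at time $t$. We observe
$$\big(X_t,\;T-\Delta\le t\le T\big),$$
where $T\to\infty$ and $\Delta\in[0,T]$ may depend on $T$. The scheme of \cite{HO} is $\Delta=T$, and $\Delta=0$ is a snapshot. We write $\bD=\min\{\Delta,1\}$ and, for $\ell\ge1$,
\begin{equation}\label{rate}
w_T(B,\beta,\ell)=\min\Big\{\Big(\frac{\ell}{\bD e^{\lambda_BT}}\Big)^{\frac{\beta}{2\beta+1}},\;\Big(\frac{\ell}{e^{\lambda_BT}}\Big)^{\frac{\beta}{2\beta+3}}\Big\},
\end{equation}
where the first term is infinite if $\Delta=0$.

\subsubsection*{Main results}
We use the parameter classes of \cite{HO} and, as there, measure the error in probability.
\begin{itemize}
\item[{\bf 1)}] The rate $w_T(B,\beta,1)$ is attained for every $\beta>0$, uniformly in $B$ and $\Delta$, with no condition on $\rho_B$ (Theorem \ref{upper}). For $\Delta=T$ this replaces \eqref{HOrate} by $\exp(-\lambda_B\frac{\beta}{2\beta+1}T)$, an exponential gain whenever $\rho_B<\lambda_B$.
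\item[{\bf 2)}] The rate $w_T(B,\beta,\log T)$ is attained without knowledge of $\beta$ (Theorem \ref{adaptive}).
\item[{\bf 3)}] Both rates are optimal, for every $\Delta$ and locally around every interior point of the parameter class (Theorem \ref{lower}).
\end{itemize}

The upper bounds rest on two estimating equations that are exactly centred at finite $T$, so that convergence to equilibrium is never used. The first compares divisions with time at risk. The second uses the fact that sister cells have equal ages: the multiplicities in a snapshot show how families thin out with age.

The main difficulty is the lower bound for short windows. The relevant alternatives are easily distinguished from the full trajectory, so its likelihood is of no use, and the likelihood of a snapshot is not explicit. We build an intermediate experiment in which all division times are disclosed, but some are not matched with the birth times of the dividing cells. The second moments of its successive likelihood ratios are expressed by permanents, which we can bound.

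\medskip

The closest earlier work is \cite{HO}. We know of no improvement of \eqref{HOrate} and of no lower bound with exponent $\beta/(2\beta+3)$ for the snapshot of this process. Snapshot data are often modelled by an independent sample from the stationary profile, as in Doumic {\it et al.} \cite{DHRR}; see the survey of Doumic and Hoffmann \cite{DH}. Adaptive estimators are known in related settings: Boumezoued {\it et al.} \cite{BHJ} treat a large initial population over a fixed horizon, and Hoang \cite{Hoang} estimates a division kernel. Olay\'e {\it et al.} \cite{Olaye} infer lifetime parameters from population counts.

Several of our tools are borrowed. Comparing events with time at risk is the method of Aalen \cite{Aalen} and Ramlau-Hansen \cite{RH}, used for constant division rates by Athreya and Keiding \cite{AK}; for its local linear form see Nielsen and Tanggaard \cite{NT}. The bandwidth rule is that of Lepski \cite{Lepski}. The iterated logarithm $\log T\approx\log\log e^{\lambda_BT}$ arises by the same mechanism as in the adaptive tests of Spokoiny \cite{Spok}. In the lower bound we use a splitting in the manner of Nummelin \cite{Num}, the permanent formula for permutation mixtures found in Han and Niles-Weed \cite{HNW}, and an inequality of Carlen, Lieb and Loss \cite{CLL}.

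\subsubsection*{Organisation of the paper}
Section \ref{sec:proba} sets up the model and gives the two probabilistic facts behind the estimators. Section \ref{sec:stat} contains the estimators, the main theorems and a discussion. The theorems are proved in Section \ref{sec:proofs}, and three auxiliary results in the appendix (Section \ref{sec:app}).

\section{\textsc{Surviving sisters and growth of the population}}\label{sec:proba}

\subsection{Continuous time rooted trees}
Let $\mathcal U$ be the set of finite words over $\{1,2,\dots\}$, with root $\varnothing$. For fixed $b>0$ and $C>1$, let
$$\cB=\cB_{b,C}=\big\{B:[0,\infty)\to[b,Cb]\text{ measurable}\big\}.$$
For $B\in\cB$, put $S_B(a)=\exp(-\int_0^aB)$ and $f_B=BS_B$.

\begin{defi}[The Bellman--Harris model]
Let $\zeta_u,\nu_u$, $u\in\mathcal U$, be independent, where $\zeta_u$ has density $f_B$ and $\nu_u$ has law $p=(p_k)$. The tree $\cT$ contains $\varnothing$, and contains $ui$ if and only if $u\in\cT$ and $i\le\nu_u$. Birth and division times are given by $b_\varnothing=0$, $d_u=b_u+\zeta_u$ and $b_{ui}=d_u$. We set
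$$X_t=\sum_{u\in\cT}\1_{\{b_u\le t<d_u\}}\delta_{t-b_u},\qquad N_t=X_t\big([0,\infty)\big).$$
\end{defi}

From now on sums over $u$ run over $\cT$, $\nu$ is a variable with law $p$, and $X_t(g)=\int g\,dX_t$. The law $p$ is fixed, need not be known, and satisfies the following assumption throughout.

\begin{assumption}
We have $p_0=p_1=0$ and $\E[\nu^2]<\infty$.
\end{assumption}

Let $m=\E[\nu]$ and $\phi(z)=\E[z^\nu]$. The Malthus parameter is the solution of $m\int_0^\infty e^{-\lambda_Ba}f_B(a)da=1$. Comparison with exponential lifetimes gives $(m-1)b\le\lambda_B\le(m-1)Cb$.

\subsection{The limiting objects}
Let $\nu_u(a)=\#\{i\le\nu_u:\zeta_{ui}>a\}$ be the number of children of $u$ that live beyond age $a$. Given $\nu_u$, it is binomial with parameters $\nu_u$ and $S_B(a)$. For $j=0,1$ and $a>0$, set
\begin{equation}\label{gj}
g_j(a)=\frac{\E\big[\nu_u(a)\1_{\{\nu_u(a)=j+1\}}\big]}{\E[\nu_u(a)]}=\frac1mS_B(a)^j\,\phi^{(j+1)}\big(1-S_B(a)\big).
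\end{equation}
This is the proportion of cells of age $a$ that have exactly $j$ living sisters. As $S_B'=-BS_B$, at continuity points of $B$ we have
\begin{equation}\label{reconstruction}
B(a)=g_0'(a)/g_1(a).
\end{equation}
Neither $p$ nor $\lambda_B$ appears in this formula.

Almost surely no two divisions occur at the same time, so two living cells are sisters exactly when their ages are equal. Let $X_T^{(j)}$ be the restriction of $X_T$ to its atoms of mass $j+1$. It is a function of the snapshot, and it lists the ages of the cells with exactly $j$ living sisters.

\subsection{Uniform growth estimates}
\subsubsection*{Notation}
A family $\Upsilon_T$ of random variables depending on parameters is called \emph{tight} if
$$\lim_{y\to\infty}\limsup_{T\to\infty}\,\sup\,\PP(|\Upsilon_T|\ge y)=0,$$
where the supremum is over the indicated parameters.

\begin{prop}\label{growth}
There is $c_1=c_1(b,C,p)$ such that, for $B\in\cB$ and $s>0$, we have $\E[N_s]\le c_1e^{\lambda_Bs}$, and the event
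$$\Omega_s=\big\{e^{-\lambda_Bt}N_t\le c_1e^{-\lambda_Bt'}N_{t'}\text{ for all }t,t'\ge s\big\}$$
has probability at least $1-c_1/s$. Moreover
$$W=\sup_{t\ge0}\max\big\{e^{-\lambda_Bt}N_t,\;e^{\lambda_Bt}/N_t\big\}$$
is tight over $B\in\cB$.
\end{prop}

This is a uniform version of classical facts \cite[Chapter VI]{Harris}. A proof is given in the appendix.

\section{\textsc{Statistical estimation}}\label{sec:stat}

\subsection{Construction of an estimation procedure}
\subsubsection*{Function spaces}
Fix a compact interval $\cD\subset(0,\infty)$ with non-empty interior, $L>0$, and $0<\beta_-\le\beta_+$. For $\beta>0$, let $r$ be the largest integer strictly smaller than $\beta$ and put
$$\|g\|_{\cH^\beta_\cD}=\sup_\cD|g|+\sup_{a\ne a'\in\cD}\frac{|g^{(r)}(a)-g^{(r)}(a')|}{|a-a'|^{\beta-r}},\qquad\cH^\beta_\cD(L)=\big\{g:\|g\|_{\cH^\beta_\cD}\le L\big\}.$$
No smoothness is required outside $\cD$.

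\subsubsection*{Two local polynomial estimators}
Fix an integer $q\ge\beta_+$. For $x\in\cD$ and $0<h\le1$, let $\cD_h=\cD\cap[x-h,x+h]$ and
$$U_h(a)=\Big(1,\tfrac{a-x}h,\dots,\big(\tfrac{a-x}h\big)^q\Big)^{\top}\1_{\cD_h}(a).$$
Coordinates are numbered from $0$ to $q$. If $\Delta>0$, put $\bar X=\bD^{-1}\int_{T-\bD}^TX_t\,dt$ and
$$\widehat\theta=\bar X(U_hU_h^\top)^{-1}\,\frac1\bD\sum_{u:\,T-\bD<d_u\le T}U_h(\zeta_u).$$
The ages at division in this sum are read from the jumps of $X$. For any $\Delta\ge0$, put
$$\widehat\theta^{(j)}=X_T(U_hU_h^\top)^{-1}X^{(j)}_T(U_h),\qquad j=0,1.$$
With \eqref{reconstruction} in mind, we define
$$\widehat B_{T,h}(x)=\begin{cases}\widehat\theta_0&\text{if }h^2\le\bD,\\[1mm] \widehat\theta^{(0)}_1\big/\big(h\,\widehat\theta^{(1)}_0\big)&\text{if }h^2>\bD.\end{cases}$$
Every estimator is set to $0$ where its formula is undefined.

\subsubsection*{Choice of the bandwidth}
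The stochastic error of $\widehat B_{T,h}(x)$ will be of order $(N_T\iota(h))^{-1/2}$, where
$$\iota(h)=h\max\{\bD,h^2\}.$$
We take bandwidths in $\bH=\{1,\frac12,\frac14,\dots\}$. When $\beta$ is known, we use
$$\widehat h=\max\big\{h\in\bH:N_T\,\iota(h)h^{2\beta}\le1\big\}.$$
When it is not, we choose $\ell_T\ge1$ and set
$$\sigma(h)=\Big(\frac{\ell_T}{N_T\iota(h)}\Big)^{1/2},\qquad\widehat\bH_T=\big\{h\in\bH:h\le1/T,\;N_T\iota(h)\ge T^2\big\}.$$
Then $\widetilde h$ is the largest $h\in\widehat\bH_T$ such that
\begin{equation}\label{lepski}
|\widehat B_{T,h}(x)-\widehat B_{T,h'}(x)|\le\sigma(h')\quad\text{for all }h'\in\widehat\bH_T\text{ with }h'\le h.
\end{equation}

\subsection{Convergence results}

\begin{thm}[Upper rate of convergence]\label{upper}
The family
$$w_T(B,\beta,1)^{-1}\big(\widehat B_{T,\widehat h}(x)-B(x)\big)$$
is tight over $\beta\in[\beta_-,\beta_+]$, $B\in\cB\cap\cH^\beta_\cD(L)$, $x\in\cD$ and $\Delta\in[0,T]$.
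\end{thm}

\begin{thm}[Adaptive rate of convergence]\label{adaptive}
There is a constant $A$, depending only on $b,C,p,\cD,L$ and $q$, such that if $A\log T\le\ell_T\le T$ for large $T$, then
$$w_T(B,\beta,\ell_T)^{-1}\big(\widehat B_{T,\widetilde h}(x)-B(x)\big)$$
is tight over the same parameters. In particular, $\ell_T=A\log T$ gives the rate $w_T(B,\beta,\log T)$.
\end{thm}

\begin{thm}[Lower rates of convergence]\label{lower}
Let $x\in\cD$, and let $B_0\in\cB$ satisfy
$$b<\inf B_0\le\sup B_0<Cb\quad\text{and}\quad\sup_{\beta_-\le\beta\le\beta_+}\|B_0\|_{\cH^\beta_\cD}<L.$$
Put $\ell_T=1$ if $\beta_-=\beta_+$, and $\ell_T=\log T$ if $\beta_-<\beta_+$. For every $\eta>0$ there is $c>0$ such that, for every choice of $\Delta=\Delta_T\in[0,T]$,
$$\liminf_{T\to\infty}\,\inf_{\widehat B}\,\sup_{\beta,B}\,\PP_B\big(|\widehat B-B(x)|\ge c\,w_T(B,\beta,\ell_T)\big)\ge\tfrac12-\eta.$$
The supremum is over $\beta\in[\beta_-,\beta_+]$ and $B\in\cB\cap\cH^\beta_\cD(L)$ with $\sup|B-B_0|\le1/T$. The infimum is over all estimators based on $(X_t)_{T-\Delta\le t\le T}$, even those that also use $p$ and the whole growth curve $(N_t)_{0\le t\le T}$.
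\end{thm}

\subsection{Discussion of the results}

\subsubsection*{Rates of convergence}
For $\Delta=T$ the minimax rate is $\exp(-\lambda_B\frac\beta{2\beta+1}T)$ on all of $\cB\cap\cH^\beta_\cD(L)$. Since Theorem \ref{lower} is local, slow mixing neither worsens nor improves the rate. Tightness in \cite{HO} is defined with a supremum over all $T>0$. Our estimator satisfies this version too after projection onto $[0,T]$, because the normalised error is then bounded when $T$ is bounded.

\subsubsection*{The length of the window}
A window of fixed positive length gives the same rate as the entire history. A window shorter than $\exp(-\frac{2\lambda_B}{2\beta+3}T)$ gives the same rate as a snapshot. Between these regimes, the effective sample size is the number of observed divisions. The snapshot estimator needs exact ages, or some other identification of sisters. We do not treat measurement error.

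\subsubsection*{Smoothness adaptation}
The discussion in \cite{HO} anticipates a loss polynomial in $T$. The true loss is a power of $\log T$. The constant $A$ depends on the class and on $p$. One can avoid this dependence, at an arbitrarily slowly growing extra cost, by letting $\ell_T/\log T\to\infty$.

\subsubsection*{Other loss functions}
Tightness cannot in general be replaced by a bound on the normalised quadratic risk. Take two constant rates $B_1<B_2$. On $\{\zeta_\varnothing>T\}$ the data are deterministic, so any estimator has quadratic risk at least $\frac14(B_2-B_1)^2e^{-B_2T}$ at one of them. Here $\lambda_{B_i}=(m-1)B_i$. For $\Delta=T$ this risk is much larger than $w_T^2$ as soon as $(m-1)B_1\frac{2\beta}{2\beta+1}>B_2$.

\section{\textsc{Proofs}}\label{sec:proofs}

We write $\lambda=\lambda_B$ and $n=e^{\lambda T}$, and we always take $T$ large. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $b,C,p,\cD,L,q$, unless stated otherwise. The Lebesgue $L^r$ norm is denoted by $|\cdot|_r$.

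\subsection{Preliminaries}

\subsubsection*{Martingales in time}
The point process $\sum_u\delta_{(d_u,\zeta_u,\nu_u)}$ has compensator $dt\,B(a)X_{t-}(da)\,p(dk)$, and $\E[N_t]\le e^{(m-1)Cbt}$ by Gronwall's lemma. Hence, if $F(t,a,k)/k$ is bounded,
\begin{equation}\label{M1}
\sum_{u:\,d_u\le t}F(d_u,\zeta_u,\nu_u)-\int_0^t\!\!\int\E[F(s,a,\nu)]B(a)X_s(da)ds
\end{equation}
is a square integrable martingale with bracket $\int_0^t\int\E[F(s,a,\nu)^2]B(a)X_s(da)ds$. By Proposition \ref{growth}, for $g\ge0$,
\begin{equation}\label{mean}
\E\Big[\sum_ug(d_u)\Big]\lesssim\int_0^\infty g(t)e^{\lambda t}dt.
\end{equation}

\subsubsection*{Martingales along the genealogy}
Enumerate $\mathcal U$ so that mothers precede their children. We attach a time $t_u$ and a mark $\omega_u$ to each $u$ in one of two ways:
\begin{itemize}
\item[(a)] $t_u=b_u$, and $\omega_u$ consists of $\zeta_u$, $\nu_u$ and possibly an auxiliary independent variable;
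\item[(b)] $t_u=d_u$, and $\omega_u=(\nu_u,\zeta_{u1},\zeta_{u2},\dots)$.
\end{itemize}
In both cases the marks are i.i.d. Both $t_u$ and $\{u\in\cT\}$ are determined by the earlier marks, together with the independent variable $\zeta_\varnothing$ in case (b). Suppose that $\E[F(t,\omega)]=0$ for each $t$, that $v(t)=\E[F(t,\omega)^2]$ is bounded, and that $F(t,\cdot)=0$ for large $t$. Then
\begin{equation}\label{M2}
\sum_uF(t_u,\omega_u)
\end{equation}
is the terminal value of a discrete martingale with bracket $\sum_uv(t_u)$. Its second moment is at most $\E[\sum_uv(t_u)]$.

\subsubsection*{Two inequalities}
If $\xi$ is a martingale of either kind with jumps bounded by $c$, then
$$\PP\big(|\xi|\ge y,\;\langle\xi\rangle\le v\big)\le2\exp\Big(-\frac{y^2}{2(v+cy)}\Big),$$
see \cite{Freedman} and \cite[Lemma 2.1]{vdG}. In particular,
\begin{equation}\label{freedman}
\PP\big(|\xi|\ge6\sqrt{v\log T},\;\langle\xi\rangle\le v\big)\le2T^{-2}\quad\text{if }c\le\sqrt{v/\log T}.
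\end{equation}

By \cite[Theorem 1.1]{CLL}, the permanent of an $r\times r$ matrix is at most $r!\,r^{-r/2}$ times the product of the Euclidean norms of its columns. Apply this to a real matrix $(1+G_{uv})$ and use $1+y\le e^y$. We obtain
\begin{equation}\label{perm}
\begin{aligned}
\frac1{r!}\operatorname{perm}(1+G_{uv})&\le\prod_v\Big(1+\frac1r\sum_u(2G_{uv}+G_{uv}^2)\Big)^{1/2}\\
&\le\exp\Big(\frac1r\sum_{u,v}G_{uv}+\frac1{2r}\sum_{u,v}G_{uv}^2\Big).
\end{aligned}
\end{equation}

\subsection{Proof of Theorems \ref{upper} and \ref{adaptive}}
Let $\bH_T=\{h\in\bH:h\le1/T,\;n\iota(h)\ge T\}$. This deterministic set has $O(T)$ elements, and each of them satisfies $nh\ge T$.

\begin{prop}\label{deviation}
There are a constant $c_2\lesssim1$ and random variables $\Xi_h\ge0$, $h\in\bH_T$, with $\E[\Xi_h^2N_T/n]\lesssim1$, such that the following holds with probability tending to one, uniformly over the parameters of Theorem \ref{upper}. For all $h\in\bH_T$,
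\begin{equation}\label{dev}
\Xi_h\le c_2\sqrt{\log T}\quad\text{and}\quad|\widehat B_{T,h}(x)-B(x)|\le c_2\Big(h^\beta+\frac{\Xi_h}{\sqrt{N_T\iota(h)}}\Big).
\end{equation}
\end{prop}

\begin{proof}
Fix $k\in\mathbb Z$, and put $\sn=2^kn$ and $\Omega=\Omega_{T/2}\cap\{\sn\le N_T<2\sn\}$. By Proposition \ref{growth}, it suffices to prove \eqref{dev} on $\Omega$ outside an event of vanishing probability, with $c_2$ independent of $k$. In this proof the constants in $\lesssim$ and $\asymp$ do not depend on $k$, while those in $O(\cdot)$ may. On $\Omega$ we have $X_t(B)\asymp\sn$ for $T-1-\max\cD\le t\le T$.

\step{1} We first control the Gram matrices. For $t\in[T-1,T]$ and bounded $g$ supported in $\cD$,
$$X_t(g)=\sum_ug(t-d_u)\nu_u(t-d_u)=m\int g(a)S_B(a)X_{t-a}(B)\,da+R_t(g).$$
The remainder $R_t(g)$ is the sum of
$$\sum_ug(t-d_u)\big(\nu_u(t-d_u)-mS_B(t-d_u)\big),$$
which is of type \eqref{M2}, and of the martingale \eqref{M1} with $F(s,a,k)=m(gS_B)(t-s)$. By \eqref{mean}, $\E[R_t(g)^2]\lesssim n|g|_2^2$. By Jensen's inequality, the same bound holds for the average of $R_t(g)$ over $[T-\bD,T]$.

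Take for $g$ the entries of $U_hU_h^\top$. The set $\cD_h$ contains $[x,x+h]$ or $[x-h,x]$, so the eigenvalues of $\int U_hU_h^\top da$ are $\asymp h$. On $\Omega$, the eigenvalues of the main term are therefore $\asymp\sn h$. For fixed $c>0$, Chebyshev's inequality bounds the probability that a remainder exceeds $c\,\sn h$ by $O(1/(nh))$. These bounds sum over $\bH_T$ to $O(1/T)$. The count $D_h=\#\{u:T-d_u\in\cD_h\}$ is handled in the same way, using \eqref{M1} alone. We may thus assume that, for all $h\in\bH_T$,
\begin{equation}\label{design}
D_h\lesssim\sn h,\quad\text{and the eigenvalues of $X_T(U_hU_h^\top)$ and $\bar X(U_hU_h^\top)$ are $\asymp\sn h$},
\end{equation}
where $\bar X$ is omitted if $\Delta=0$. In particular, $X_T(\cD_h)$ and $\bar X(\cD_h)$ are $\lesssim\sn h$.

\step{2} Suppose that $h^2\le\bD$. Set
$$\xi_h=\sum_{u:\,T-\bD<d_u\le T}U_h(\zeta_u)-\bD\,\bar X(BU_h),\qquad\Xi_h=\frac{|\xi_h|}{\sqrt{N_Th\bD}}.$$
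Each coordinate of $\xi_h$ is of type \eqref{M1}, with jumps bounded by $1$ and bracket at most $Cb\bD\bar X(\cD_h)$. By \eqref{mean} this bracket has expectation $\lesssim nh\bD$, which gives the moment bound for $\Xi_h$. Under \eqref{design} the bracket is $\lesssim\sn h\bD$, and $\sn h\bD\ge2^kT$. So \eqref{freedman} and a union bound give $\Xi_h\lesssim\sqrt{\log T}$ for all these $h$, outside an event of probability $O(1/T)$.

By Taylor's formula, $B=U_h^\top\theta+R$ on $\cD_h$, with $\theta_0=B(x)$ and $|R|\lesssim h^\beta$. Hence
$$\widehat\theta-\theta=\bar X(U_hU_h^\top)^{-1}\big(\bar X(RU_h)+\xi_h/\bD\big),$$
and \eqref{design} gives the second inequality in \eqref{dev}.

\step{3} Suppose that $h^2>\bD$. For $j=0,1$, set
$$\xi^{(j)}_h=X^{(j)}_T(U_h)-X_T(g_jU_h),\qquad\Xi_h=\frac{|\xi_h^{(0)}|+|\xi_h^{(1)}|}{\sqrt{N_Th}}.$$
We have
$$\xi_h^{(j)}=\sum_uU_h(T-d_u)\,\nu_u(T-d_u)\big(\1_{\{\nu_u(T-d_u)=j+1\}}-g_j(T-d_u)\big).$$
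By \eqref{gj}, each coordinate is of type \eqref{M2}, with terms bounded by $\nu_u\1_{\cD_h}(T-d_u)$. Thus $\E[|\xi_h^{(j)}|^2]\lesssim nh$, which gives the moment bound.

Put $\tau_h=(\sn h/\log T)^{1/2}$. Split each term according to whether $\nu_u\le\tau_h$ or $\nu_u>\tau_h$, and centre both parts with respect to the mark. The first parts form a martingale with jumps at most $2\tau_h$ and bracket at most $\E[\nu^2]D_h$. By \eqref{design} and \eqref{freedman}, their sum is $\lesssim(\sn h\log T)^{1/2}$ for all $h$, outside an event of probability $O(1/T)$.

The sum of the second parts has $L^1(\PP)$ norm $\lesssim nh\,\E[\nu\1_{\{\nu>\tau_h\}}]$. The $\tau_h$ form a geometric sequence. By Markov's inequality, the probability that this sum exceeds $(\sn h\log T)^{1/2}$ for some $h\in\bH_T$ is
$$O\Big(\E\Big[\nu\sum_{h\in\bH_T}\tau_h\1_{\{\tau_h<\nu\}}\Big]\Big)=O\big(\E[\nu^2\1_{\{\nu>\min_h\tau_h\}}]\big).$$
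This tends to zero because $\tau_h^2\ge2^kT/\log T$. So we may assume that $\Xi_h\lesssim\sqrt{\log T}$.

\step{4} We finish the case $h^2>\bD$. On $\cH^\beta_\cD(L)$, the derivatives of $B$ of order less than $\beta$ are uniformly bounded on $\cD$. By \eqref{gj}, $g_j(a)$ is a fixed smooth function of $\int_0^aB$, and this integral stays in a compact subset of $(0,\infty)$ for $a\in\cD$. Hence $\|g_j\|_{\cH_\cD^{\beta+1}}\lesssim1$ and $g_1(x)\gtrsim1$.

We can therefore write $g_j=U_h^\top\theta^{(j)}+R_j$ on $\cD_h$, with $|R_j|\lesssim h^{\beta+1}$ and $\theta^{(1)}_0=g_1(x)$. By \eqref{reconstruction}, $\theta_1^{(0)}=hB(x)g_1(x)$. As in Step 2,
$$|\widehat\theta^{(j)}-\theta^{(j)}|\lesssim h^{\beta+1}+\Xi_h/\sqrt{N_Th}.$$
The right-hand side tends to zero uniformly over $\bH_T$, so $\widehat\theta_0^{(1)}\ge g_1(x)/2$. It follows that
$$|\widehat B_{T,h}(x)-B(x)|=\frac{|\widehat\theta_1^{(0)}-hB(x)\widehat\theta_0^{(1)}|}{h\,\widehat\theta_0^{(1)}}\lesssim h^\beta+\frac{\Xi_h}{\sqrt{N_Th^3}}.\qedhere$$
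\end{proof}

For $1\le\ell\le T$, let $h_*=h_*(\beta,\ell)$ solve
\begin{equation}\label{hstar}
n\,\iota(h_*)h_*^{2\beta}=\ell.
\end{equation}
Then $w_T(B,\beta,\ell)=h_*^\beta$ and $h_*\le(\ell/n)^{1/(2\beta+3)}$. Thus $h_*$ is exponentially small in $T$ and $n\iota(h_*)$ is exponentially large, uniformly in the parameters. Note also that $s\iota(h)\le\iota(sh)\le s^3\iota(h)$ for $s\ge1$.

By Propositions \ref{growth} and \ref{deviation}, in both proofs below we may fix $y>1$ and work on the event where \eqref{dev} holds and $1/y\le N_T/n\le y$. Constants may now depend on $y$.

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\ell=1$. Then $\widehat h$ belongs to the deterministic set $\bH\cap[h_*/(2y),yh_*]$. This set has bounded cardinality and is contained in $\bH_T$. By the moment bound of Proposition \ref{deviation}, the maximum of $\Xi_h$ over this set is tight. By \eqref{dev} and \eqref{hstar}, the error is $\lesssim(1+\Xi_{\widehat h})h_*^\beta$.
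\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Take $\ell=\ell_T$ and $A=16c_2^4$. We have $\widehat\bH_T\subset\bH_T$, and \eqref{dev} gives
$$|\widehat B_{T,h}(x)-B(x)|\le c_2h^\beta+\sigma(h)/4,\qquad h\in\widehat\bH_T.$$
Let $h_\circ$ be the largest $h\in\bH$ with $c_2h^\beta\le\sigma(h)/4$. Then $h_\circ\asymp h_*$, so $h_\circ\in\widehat\bH_T$. At each $h\le h_\circ$ in $\widehat\bH_T$ the error is at most $\sigma(h)/2$. Since $\sigma$ is decreasing, $h_\circ$ satisfies \eqref{lepski}, and so $\widetilde h\ge h_\circ$. Applying \eqref{lepski} with $h=\widetilde h$ and $h'=h_\circ$, we get
$$|\widehat B_{T,\widetilde h}(x)-B(x)|\le\tfrac32\sigma(h_\circ)\lesssim h_*^\beta.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
In this subsection $\lambda=\lambda_{B_0}$, $n=e^{\lambda T}$, $\ell=\ell_T$ and $T'=T-\Delta$. Constants may also depend on $B_0$, $x$, $\beta_\pm$ and $\eta$. They do not depend on $T$, on $\Delta$, or on the number $\kappa\in(0,1]$ introduced below. A quantity is \emph{negligible} if it is $\lesssim e^{-cT}$ for some constant $c>0$.

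We need two lemmas, both proved in the appendix. The first is the second moment method combined with a stopping argument of the type used in \cite[Section V.4]{JS}. We write $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$.

\begin{lem}\label{sequential}
Let $P_0,\dots,P_M$ be laws of a sequence of observations with natural filtration $(\mathcal G_i)$. Suppose that, given $\mathcal G_{i-1}$, the law of the $i$-th observation under $P_j$ has density $\Lambda_i^j$ with respect to its law under $P_0$. Suppose also that, for $1\le j,k\le M$,
$$E_0[\Lambda_i^j\Lambda_i^k\,|\,\mathcal G_{i-1}]\le\exp(A_i^{jk}),$$
where the \emph{costs} $A_i^{jk}\ge0$ are $\mathcal G_{i-1}$-measurable. Then, for all numbers $\alpha_{jk}\ge0$,
$$\Big\|P_0-\frac1M\sum_{j=1}^MP_j\Big\|_{TV}\le P_0\Big(\exists j,k:\sum_iA_i^{jk}>\alpha_{jk}\Big)+\Big(\frac1{M^2}\sum_{j,k}e^{\alpha_{jk}}-1\Big)^{1/2}.$$
\end{lem}

The second lemma says that the measure of birth times, $Z=\sum_u\delta_{b_u}$, is almost flat at small scales.

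\begin{lem}\label{flat}
Let $\eps$ be bounded and supported in $[0,2x]$, with $\int\eps=0$, and let $\Gamma(a)=\int_0^a\eps$. For all $t\ge0$,
$$\E_{B_0}\Big[\int_0^t(\eps*Z)(s)^2ds\Big]\lesssim e^{2\lambda t}|\Gamma|_1^2+e^{5\lambda t/4}|\eps|_2^2.$$
\end{lem}

\step{1} {\it The alternatives.} Let $M=1$ if $\beta_-=\beta_+$, and $M=\lfloor\sqrt T\rfloor$ otherwise. For $0\le j\le M$, put
$$\beta_j=\beta_+-\frac jM(\beta_+-\beta_-),\qquad h_j=h_*(\beta_j,\ell),\qquad a_j=\kappa h_j^{\beta_j}.$$
Fix a smooth function $K$ supported in $[-1,1]$, with $K(0)=1$ and $\int K=0$. For $1\le j\le M$, set
$$B_j=B_0+a_jK\big((\cdot-x)/h_j\big).$$
If $\kappa$ is small, then $B_j\in\cB\cap\cH^{\beta_j}_\cD(L)$ and $\sup|B_j-B_0|\le1/T$ for large $T$.

Let $\eps_j=f_{B_j}-f_{B_0}$ and $\Gamma_j=\int_0^\cdot\eps_j=S_{B_0}-S_{B_j}$. Because $\int K=0$, both functions are supported in $[x-h_j,x+h_j]$, and
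$$|\eps_j|_\infty\lesssim a_j,\qquad|\Gamma_j|_\infty\lesssim a_jh_j.$$
The derivative of the Laplace transform of $f_{B_0}$ is bounded away from zero on $[0,mCb]$. So $|\lambda_{B_j}-\lambda|\lesssim|\eps_j|_1$, which is negligible. Therefore
\begin{equation}\label{samerate}
w_T(B_j,\beta_j,\ell)/h_j^{\beta_j}\to1\quad\text{uniformly in }j.
\end{equation}

We record some consequences of \eqref{hstar}. The numbers $h_j$ and $a_j$ are negligible, $na_j^2\iota(h_j)=\kappa^2\ell$, and
\begin{equation}\label{sizes}
a_j^2h_j\le(\ell/n)^{1/3},\qquad a_j^2h_j^2\le(\ell/n)^{2/3},\qquad n\max\{h_j,\bD\}^2\ge n\iota(h_j)\ge T^2.
\end{equation}
Put $h_{jk}=\min\{h_j,h_k\}$ and $\varrho_{jk}=h_{jk}/\sqrt{h_jh_k}$. Since $na_j^2h_j\bD$ and $na_j^2h_j^3$ are at most $\kappa^2\ell$,
\begin{equation}\label{cross}
na_ja_kh_{jk}(\bD+h_jh_k)\le2\kappa^2\ell\varrho_{jk}.
\end{equation}
Finally, suppose that $\beta_j>\beta_k$. Then $h_j>h_k$, and taking logarithms in \eqref{hstar} gives
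$$(2\beta_++3)\log(h_j/h_k)\ge2(\beta_j-\beta_k)\log(1/h_j)\gtrsim\sqrt T.$$
Using also $h_j^{2\beta_j}=\ell/(n\iota(h_j))$, we find that, for some constant $c>0$,
\begin{equation}\label{separated}
\varrho_{jk}\le e^{-c\sqrt T}\ \text{ for }1\le j\ne k\le M,\qquad a_j\ge a_0\ \text{ for all }j.
\end{equation}

\step{2} {\it A more informative experiment.} Let $\delta=x/4$; we may assume that all $h_j\le\delta$. Put $s_i=T'-x+\delta-i\delta$. For the $O(T)$ integers $i\ge0$ such that $s_i\ge T/4$, if there are any, define
$$I_i=(s_i-\delta,s_i],\qquad J_i=(s_i+x-2\delta,\;s_i+x+\delta]\cap(-\infty,T'],\qquad n_i=e^{\lambda s_i}.$$
Then $\delta\le|J_i|\le3\delta$, and $J_i$ lies to the right of $I_i$. Let $\gamma=be^{-2Cbx}$; we may assume that all $|\eps_j|_\infty\le\gamma/2$. The following facts are immediate.
\begin{itemize}
\item If $s\in I_i$, then $f_{B_0}(t-s)\ge\gamma$ for $t\in J_i$, and $\eps_j(t-s)=0$ for $t\in(-\infty,T']\setminus J_i$.
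\item If $s\ge T/4$ lies in no $I_i$, then $s>s_0$, and $\eps_j(t-s)=0$ for all $t\le T'$.
\end{itemize}

Under the rate $B_j$, $0\le j\le M$, a cell that is born at $s\in I_i$ and divides at $t\in J_i$ is declared \emph{hidden} with probability
$$\frac{\gamma+\eps_j(t-s)}{f_{B_j}(t-s)}\in[0,1],$$
independently for different cells. Here $\eps_0=0$. No other cell is hidden. This labelling depends on $j$, but it does not change the law of the tree.

We examine the cells born in $[0,T]$ in order of birth, with sisters in the order of their labels. Each cell gives a \emph{report}, which does not include its label $u$. The report is ``hidden'' if the cell is hidden, ``alive'' if $d_u>T$, and the pair $(d_u,\nu_u)$ otherwise. Let $r_i$ be the number of hidden cells born in $I_i$. If $r_i\ge1$, then right after the last report from $I_i$ there is a \emph{release}: the $r_i$ pairs $(d_u,\nu_u)$ of these cells are disclosed in uniformly random order. Let $P_j$ be the law of this finite sequence of reports and releases, continued by trivial observations.

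The sequence determines the type of the next observation and the birth time of the next cell to report. Indeed, that cell is the root or the child of a cell that has already reported. The only birth times of such children not yet disclosed come from hidden cells of the current interval $I_i$. They lie in $J_i$, so these children are examined only after the release.

Hidden cells divide no later than $T'$, and all division times up to $T$ are eventually disclosed with their offspring numbers. So $(X_t)_{T'\le t\le T}$ and $(N_t)_{t\le T}$ are functions of the sequence. It is enough to prove the lower bound for estimators based on the sequence.

\step{3} {\it The costs.} Condition on the past of the sequence and also on the labels of the cells examined so far, including the next one. The variables of that next cell have not been used, so they keep their original law. The order of examination up to a release does not depend on the pairs to be released. Given that their cells are hidden, these pairs are therefore independent. The conditional laws computed below depend only on birth times and on who is hidden. Hence they are also the conditional laws given the past of the sequence alone.

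Consider a report from a cell born at $s\in I_i$. Under $P_j$, it is ``hidden'' with probability $\gamma|J_i|+\Gamma_j(T'-s)$, and ``alive'' with probability $S_{B_0}(T-s)-\Gamma_j(T-s)$. A disclosed division time $t\le T$ has density $f_{B_0}(t-s)-\gamma$ on $J_i$, and $f_{B_0}(t-s)+\eps_j(t-s)$ elsewhere. If $s$ is in no $I_i$, the outcome ``hidden'' is absent and the rest holds with $J_i$ empty. Offspring numbers are independent with law $p$ under every $P_j$.

For densities $\pi_j$ we have $\int\pi_j\pi_k/\pi_0=1+\int(\pi_j-\pi_0)(\pi_k-\pi_0)/\pi_0$. Also $f_{B_0}$ and $S_{B_0}$ are bounded below on $[0,2x]$. So the cost of a report, in the sense of Lemma \ref{sequential}, can be taken to be a constant times
\begin{equation}\label{costreport}
\int_{T'}^T|\eps_j\eps_k|(t-s)dt+|\Gamma_j\Gamma_k|(T'-s)+|\Gamma_j\Gamma_k|(T-s)+\1_{\{s<T/4\}}|\eps_j|_2|\eps_k|_2.
\end{equation}

Now consider the release for $I_i$. Let $u,v$ range over its $r_i$ hidden cells, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(J_i,dt/|J_i|)$. Under $P_j$, the division time of $u$ has density $1+\varphi^j_u$ with respect to the uniform law on $J_i$, where
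$$\varphi_u^j(t)=\frac{\eps_j(t-b_u)-\bar\eps^j_u}{\gamma+\bar\eps_u^j},\qquad\bar\eps_u^j=\langle\eps_j(\cdot-b_u),1\rangle=\frac{\Gamma_j(T'-b_u)}{|J_i|}.$$
We have $|\bar\eps_u^j|\le\gamma/2$ and
\begin{equation}\label{epsbar}
|\bar\eps_u^j|\lesssim a_jh_j\1_{\{|T'-x-b_u|\le h_j\}}.
\end{equation}
Under $P_0$ the released times $t_1,\dots,t_{r_i}$ are i.i.d.\ uniform. The likelihood ratio is
$$\Lambda^j=\frac1{r_i!}\sum_\pi\prod_u\big(1+\varphi_u^j(t_{\pi(u)})\big),$$
where $\pi$ runs over the bijections from the hidden cells to $\{1,\dots,r_i\}$. Put $G^{jk}_{uv}=\langle\varphi_u^j,\varphi_v^k\rangle$ and $\Phi^j_i=\sum_u\varphi_u^j$. Each $\varphi_u^j$ has mean zero, so the conditional expectation of $\Lambda^j\Lambda^k$ under $P_0$ is $\operatorname{perm}(1+G^{jk}_{uv})/r_i!$. By \eqref{perm}, the cost of the release can be taken to be
\begin{equation}\label{costrelease}
\frac1{r_i}\big|\langle\Phi_i^j,\Phi_i^k\rangle\big|+\frac1{2r_i}\sum_{u,v}(G_{uv}^{jk})^2.
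\end{equation}

\step{4} {\it A good event.} We work under $B_0$. Each cell born in $I_i$ is then hidden with probability $\gamma|J_i|$. Define
$$Y_{ij}(t)=\gamma|J_i|(\eps_j*Z)(t)+\sum_{u:\,b_u\in I_i}\eps_j(t-b_u)\big(\1_{\{u\text{ hidden}\}}-\gamma|J_i|\big).$$
We claim that, with probability at least $1-\eta$ for large $T$, the following hold:
\begin{itemize}
\item[(i)] $Z(Q)\lesssim\min\{|Q|,1\}e^{\lambda t}+Te^{\lambda t/2}$ for all $t\in[0,T]$ and all intervals $Q\subset(-\infty,t]$;
\item[(ii)] $r_i\gtrsim n_i$ for all $i$;
\item[(iii)] $\sum_{i,j}n_i^{-1}\int_{J_i}Y_{ij}(t)^2dt$ is negligible.
\end{itemize}

By Proposition \ref{growth}, $W\lesssim1$ with probability at least $1-\eta/2$. In that case $X_t(B)\asymp e^{\lambda t}$ for all $t$. By \eqref{M1}, $Z((0,t])-m\int_0^tX_s(B)ds$ is a martingale with second moment $\lesssim e^{\lambda t}$. By Doob's inequality, its supremum in absolute value over $[0,t]$ is at most $Te^{\lambda t/2}$ for all integers $t\le T+1$, outside an event of probability $O(1/T)$. This gives (i).

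By \eqref{M1} and \eqref{M2}, the difference $r_i-\gamma|J_i|m\int_{I_i}X_s(B)ds$ has second moment $\lesssim n_i$. Since $\sum_in_i^{-1}\lesssim n^{-1/4}$, Chebyshev's inequality gives (ii).

The last sum in $Y_{ij}(t)$ is of type \eqref{M2}, with second moment $\lesssim n_i|\eps_j|_2^2$. Together with Lemma \ref{flat}, this yields
$$n_i^{-1}\,\E_{B_0}\Big[\int_{J_i}Y_{ij}^2\Big]\lesssim na_j^2h_j^4+n^{1/4}a_j^2h_j\le\ell h_j+n^{1/4}(\ell/n)^{1/3}.$$
This is negligible, and there are $O(T^{3/2})$ pairs $(i,j)$. Markov's inequality gives (iii). In the next two steps we assume (i)--(iii).

\step{5} {\it The total cost of the reports.} We integrate \eqref{costreport} against $Z(ds)$. Write $h=h_{jk}$. The products $\eps_j\eps_k$ and $\Gamma_j\Gamma_k$ are supported in $[x-h,x+h]$. Up to a constant, the first term contributes at most $a_ja_k$ times
$$\int_{T'}^TZ\big([t-x-h,t-x+h]\big)dt=\int_{x-h}^{x+h}Z\big((T'-a,T-a]\big)da.$$
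Apply (i) to the left-hand side if $\Delta\le h$, and to the right-hand side otherwise. By the last inequality in \eqref{sizes}, the integral is
$$\lesssim nh\bD+T\sqrt n\min\{h,\bD\}\le2nh\bD.$$
The second and third terms of \eqref{costreport} contribute $\lesssim a_ja_kh_jh_k(nh+T\sqrt n)$. Here $a_ja_kh_jh_kT\sqrt n\le(\ell/n)^{2/3}T\sqrt n$ is negligible. The fourth term contributes $\lesssim Tn^{1/4}(\ell/n)^{1/3}$, which is also negligible. By \eqref{cross}, the total cost of the reports is $\lesssim\kappa^2\ell\varrho_{jk}$, up to a negligible term.

\step{6} {\it The total cost of the releases.} Put $z_{ij}=h_jn_i+T\sqrt{n_i}$. By (i), any subinterval of $I_i$ of length at most $4h_j$ contains $\lesssim z_{ij}$ births.

We start with the second term of \eqref{costrelease}. The support of $\eps_j$ and \eqref{epsbar} give $|G^{jj}_{uv}|\lesssim a_j^2h_j\1_{\{|b_u-b_v|\le2h_j\}}$. Hence
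$$\frac1{r_i}\sum_{u,v}(G_{uv}^{jj})^2\lesssim(a_j^2h_j)^2z_{ij}\le a_j^2\ell+T\sqrt n\,(\ell/n)^{2/3},$$
which is negligible. The same holds for $j\ne k$, because the Cauchy--Schwarz inequality gives
$$\sum_{u,v}(G^{jk}_{uv})^2=\Big\langle\sum_u(\varphi_u^j)^{\otimes2},\sum_v(\varphi_v^k)^{\otimes2}\Big\rangle\le\Big(\sum_{u,v}(G^{jj}_{uv})^2\sum_{u,v}(G^{kk}_{uv})^2\Big)^{1/2}.$$

We turn to the first term. We have $|\varphi_u^j(t)-\eps_j(t-b_u)/\gamma|\lesssim|\bar\eps_u^j|$. By \eqref{epsbar},
$$|\Phi_i^j(t)|\lesssim\Big|\sum_{u\text{ hidden},\;b_u\in I_i}\eps_j(t-b_u)\Big|+a_jh_jz_{ij}.$$
Let $\partial_{ij}$ be the set of $t$ such that $t-x$ is within distance $h_j$ of an endpoint of $I_i$. If $t\in\partial_{ij}$, the sum on the right is $\lesssim a_jz_{ij}$ in absolute value. If $t\notin\partial_{ij}$, the interval $[t-x-h_j,t-x+h_j]$ is either disjoint from $I_i$ or contained in it. The sum then equals $0$ or $Y_{ij}(t)$, respectively. Therefore
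$$|\Phi_i^j|\lesssim a_jh_jn_i\1_{\partial_{ij}}+R_{ij},\qquad R_{ij}=|Y_{ij}|+a_jT\sqrt{n_i}\,\1_{\partial_{ij}}+a_jh_jz_{ij}.$$
We have $|\partial_{ij}\cap\partial_{ik}|\le4h_{jk}$. In particular $n_i^{-1}\|a_jh_jn_i\1_{\partial_{ij}}\|^2\lesssim\ell$, while
$$n_i^{-1}\|R_{ij}\|^2\lesssim n_i^{-1}\|Y_{ij}\|^2+T^2a_j^2h_j+na_j^2h_j^4$$
is negligible by (iii) and \eqref{sizes}. By (ii) and the Cauchy--Schwarz inequality,
$$\frac1{r_i}\big|\langle\Phi_i^j,\Phi_i^k\rangle\big|\lesssim n_ia_ja_kh_jh_kh_{jk}+\text{a negligible term}.$$
Since $\sum_in_i\lesssim n$, \eqref{cross} shows that the total cost of the releases is also $\lesssim\kappa^2\ell\varrho_{jk}$, up to a negligible term.

\step{7} {\it Conclusion.} By Steps 4--6, there is a constant $c_3$, independent of $\kappa$, such that Lemma \ref{sequential} with $\alpha_{jk}=c_3\kappa^2\ell\varrho_{jk}+1/T$ gives
$$\Big\|P_0-\frac1M\sum_{j=1}^MP_j\Big\|_{TV}\le\eta+\Big(\frac1{M^2}\sum_{j,k}e^{\alpha_{jk}}-1\Big)^{1/2}.$$
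If $\beta_-=\beta_+$, the last term tends to $(e^{c_3\kappa^2}-1)^{1/2}$. If $\beta_-<\beta_+$, then by \eqref{separated} the average of the $e^{\alpha_{jk}}$ is at most $1+o(1)+2T^{c_3\kappa^2}/M$. This tends to $1$ when $c_3\kappa^2<1/2$. In both cases we can fix $\kappa$ so that the total variation distance is at most $2\eta$ for large $T$.

Let $\widehat B$ be any estimator and let $E=\{|\widehat B-B_0(x)|<a_0/2\}$. Then
$$P_0(E^c)+\max_{1\le j\le M}P_j(E)\ge1-2\eta.$$
On $E^c$, the error at $B_0$ is at least $\frac\kappa2w_T(B_0,\beta_0,\ell)$. On $E$, by \eqref{separated} and \eqref{samerate}, the error at $B_j$ is at least $a_j/2\ge\frac\kappa4w_T(B_j,\beta_j,\ell)$. The theorem follows with $c=\kappa/4$.\qed

\section{\textsc{Appendix}}\label{sec:app}

\subsection{Proof of Proposition \ref{growth}}
We use the classical reproductive value
$$V(a)=m\,\E\big[e^{-\lambda(\zeta_\varnothing-a)}\,\big|\,\zeta_\varnothing>a\big]=\frac{me^{\lambda a}}{S_B(a)}\int_a^\infty e^{-\lambda y}f_B(y)dy.$$
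The residual lifetime is stochastically smaller than an exponential variable of rate $b$. So $1/C\le mb/(b+\lambda)\le V\le m$. Moreover $V$ is Lipschitz, $V(0)=1$, and $V'-\lambda V+B(m-V)=0$ almost everywhere.

It follows that $\mathcal M_t=e^{-\lambda t}X_t(V)$ equals $1$ plus the martingale \eqref{M1} with $F(t,a,k)=e^{-\lambda t}(k-V(a))$. We have $\mathcal M_t\asymp e^{-\lambda t}N_t$. This gives the bound on $\E[N_s]$ and, by the maximal inequality, the tightness of $\sup_te^{-\lambda t}N_t$.

Next, $d\langle\mathcal M\rangle_t\lesssim e^{-\lambda t}\mathcal M_t\,dt$. Let $(\mathcal F_t)$ be the natural filtration. Doob's inequality gives
$$\PP\Big(\sup_{t\ge s}|\mathcal M_t-\mathcal M_s|>\tfrac12\mathcal M_s\,\Big|\,\mathcal F_s\Big)\lesssim\frac{e^{-\lambda s}}{\mathcal M_s}\lesssim\frac1{N_s}.$$
Divisions occur at total rate at least $b$, and each increases the population. So $N_s-1$ stochastically dominates a Poisson variable with mean $bs$, and $\E[1/N_s]\le1/(bs)$. This proves the bound on $\PP(\Omega_s)$. Finally, on $\Omega_s$ we have $e^{\lambda t}/N_t\lesssim e^{\lambda s}$ for all $t\ge0$. Hence $W$ is tight.\qed

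\subsection{Proof of Lemma \ref{sequential}}
Let $L_i^j=\prod_{l\le i}\Lambda_l^j$ and $\bar L_i=M^{-1}\sum_jL_i^j$. Define
$$\tau=\inf\Big\{i\ge0:\sum_{l\le i+1}A_l^{jk}>\alpha_{jk}\text{ for some }j,k\Big\}.$$
This is a stopping time because the costs are predictable. Under $P_0$, the process $L_i^jL_i^k\exp(-\sum_{l\le i}A_l^{jk})$ is a nonnegative supermartingale. So $E_0[L^j_{i\wedge\tau}L^k_{i\wedge\tau}]\le e^{\alpha_{jk}}$. Also $E_0[\bar L_{i\wedge\tau}]=1$. The total variation distance on $\mathcal G_i$ is
$$E_0[(1-\bar L_i)_+]\le P_0(\tau<\infty)+\big(E_0[\bar L_{i\wedge\tau}^2]-1\big)^{1/2}.$$
Letting $i\to\infty$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{flat}}
We combine a martingale decomposition with an expansion over the roots of the Malthus equation. Both devices are standard for general branching processes, see Nerman \cite{Nerman} and Iksanov, Kolesko and Meiners \cite{IKM}. Write $f=f_{B_0}$, and extend all functions by zero to the negative half-line.

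\step{1} The function $\psi=\sum_{k\ge0}m^kf^{*k}*\eps$ is locally bounded and satisfies $\psi=\eps+mf*\psi$. Since $\sum_u\psi(s-b_u)=\psi(s)+\sum_u\nu_u\psi(s-d_u)$, we obtain
$$(\eps*Z)(s)=\psi(s)+\sum_u\big(\nu_u\psi(s-b_u-\zeta_u)-m(f*\psi)(s-b_u)\big).$$
The sum is of type \eqref{M2}, with second moment at most $\E[\nu^2]\,\E[\sum_u\psi(s-d_u)^2]$. Using \eqref{mean} and integrating in $s$, we find
\begin{equation}\label{psi}
\E\Big[\int_0^t(\eps*Z)(s)^2ds\Big]\lesssim\int_0^t\psi(y)^2e^{\lambda(t-y)}dy.
\end{equation}

\step{2} Denote Laplace transforms by a hat. By the Riemann--Lebesgue lemma, $\widehat f(z)\to0$ as $|z|\to\infty$ in $\{\operatorname{Re}z\ge\lambda/2\}$. So $1-m\widehat f$ has finitely many zeros in this half-plane. The zero at $\lambda$ is simple. All other zeros have real part less than $\lambda$, because $f$ is a density.

Choose $\sigma\in(\lambda/2,5\lambda/8)$ such that no zero has real part $\sigma$. Subtracting the principal parts at the zeros to the right of $\sigma$, we get
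$$\frac1{1-m\widehat f}=\widehat\Pi+H.$$
Here $H$ is analytic and bounded on $\{\operatorname{Re}z>\sigma\}$, and $\Pi$ is an exponential polynomial with $|\Pi(y)|+|\Pi'(y)|\lesssim e^{\lambda y}$ for $y\ge0$.

For $\operatorname{Re}z>\lambda$ we have $\widehat\psi=\widehat\eps\,\widehat\Pi+\widehat\eps H$. By the Paley--Wiener theorem, $\widehat\eps H$ is the Laplace transform of a function $R$ on $[0,\infty)$ with $\int R(y)^2e^{-2\sigma y}dy\lesssim|\eps|_2^2$. Integration by parts gives
$$\psi=\eps*\Pi+R=\Gamma*\Pi'+\big(\Pi(0)\Gamma+R\big).$$
The first term is bounded by a constant times $|\Gamma|_1e^{\lambda y}$. Its contribution to \eqref{psi} is $\lesssim e^{2\lambda t}|\Gamma|_1^2$. Since $\Gamma$ is supported in $[0,2x]$, we have $|\Gamma|_2\le2x|\eps|_2$. As $2\sigma>\lambda$, the contribution of the second term is
$$\lesssim e^{2\sigma t}\int_0^\infty\big(\Pi(0)\Gamma(y)+R(y)\big)^2e^{-2\sigma y}dy\lesssim e^{5\lambda t/4}|\eps|_2^2.$$
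This proves the lemma.\qed

\end{document}
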